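\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wq}{\widehat{q}}
\newcommand{\wxi}{\widehat{\xi}}
\newcommand{\wT}{\widehat{T}}
\newcommand{\wu}{\widehat{u}}
\newcommand{\wla}{\widehat{\lambda}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wP}{\widehat{\mathcal{P}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\inter}{\operatorname{int}}

\title[Perturbations of a minimum-time singular arc]{Perturbations of a minimum-time singular arc:
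stability and robust chattering in the multi-input case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimum-time problem for a multi-input control-affine system with controls in a convex body, near a
singular arc that has a smooth calibration, satisfies the strengthened generalized Legendre condition and has corank
one. Away from the endpoints, the optimal controls of all nearby problems are governed by the Goh matrix. They chatter
at the boundary of its zero set and, if the control set is a ball, they are smooth elsewhere. When the controlled
fields and their first brackets span a distribution of constant dimension, the singular arc survives perturbations of
the endpoints exactly in the involutive case. With two inputs, an arbitrarily small perturbation of the problem
produces chattering which persists under all further small perturbations. Consequently, on every manifold of dimension
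at least three, and for every planar convex body or every polytope of dimension at least two as control set, there is a
non-empty $C^2$-open set of systems and endpoints for which time-optimal controls exist and all have infinite variation.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:min}
\min T
\end{equation}
subject to
\begin{equation}\label{eq:sys}
\begin{cases}
\dot\xi=f_0(\xi)+\sum_{i=1}^m u_if_i(\xi),\\
\xi(0)=q_0,\quad \xi(T)=q_f,\\
u(t)\in U .
\end{cases}
\end{equation}
Here $f_0,\dots,f_m$ are $C^\infty$ vector fields on an $n$-dimensional manifold $M$, the controls are measurable, and
$U\subset\R^m$ is a convex body, that is, a compact convex set with non-empty interior. An arc is \emph{singular} if its
control takes values in $\inter U$.

Chittaro and Stefani \cite{CS} gave second order conditions for the strong-local optimality of a singular arc when
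$f_1,\dots,f_m$ span a non-involutive distribution. We ask what becomes of such a minimizer when the endpoints or the
vector fields are moved. Something else must take its place in general, because for $m\ge2$ a generic system has no
non-trivial singular arc satisfying Goh condition \cite{CJT}. The answer involves the following notion.

\begin{definition}
A time $t$ is a \emph{chattering time} of a control $u$ if $u$ has infinite essential variation on every neighborhood
of $t$. A problem \eqref{eq:min}-\eqref{eq:sys} \emph{chatters robustly ($k$ times)} if it has a neighborhood in which
every problem has a minimizer and every optimal control has a chattering time (at least $k$ of them). Both the vector
fields, in the $C^2$ topology, and the endpoints are allowed to vary.
\end{definition}

For a single input, the structural stability of bang-singular-bang minimizers is proved in \cite{PS}. Chattering goes
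back to Fuller \cite{Ful}. Kupka \cite{Kup} showed that, in high enough dimension, an open set of single-input systems
has chattering \emph{extremals}. Optimal chattering and spiraling are known near singular extremals of order two
\cite{ZB,ZLH,MR}, whose existence requires identities between Lie brackets. In the other direction, generic systems
have at worst finitely iterated accumulations of switchings, for one input \cite{BS} and for an even number of inputs in
a ball \cite{BCS}. Bracket conditions that exclude chattering for the ball are given in \cite{AB1,AB2}, the first paper
being devoted to the case $n=3$, $m=2$, and second order conditions for piecewise regular extremals are given in
\cite{AM}. We know of no earlier example of a problem that chatters robustly in the above sense, in any dimension.

We start from a singular arc which has a smooth calibration and satisfies the strengthened generalized Legendre
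condition. The hypotheses of \cite{CS} give both properties for arcs without self-intersections. In (1)--(3) below the
arc is also supposed to have corank one, and in (1)--(4) optimality refers to the trajectories contained in a fixed
compact neighborhood of the arc. Along an extremal, let $\varphi$ be the vector of the switching functions and let $A$
be the Goh matrix, formed by their Poisson brackets.
\begin{enumerate}[(1)]
\item Every minimizer of every nearby problem has a lift which, away from the endpoints, satisfies
$|\varphi|\le C|A|^2$. The minimizer is singular where $A$ vanishes identically, oscillates on the time scale $|A|$ or
faster where $A\ne0$, and chatters at the boundary of $\{A=0\}$. If $U$ is a ball, then also $|\varphi|\ge c|A|^2$, and
the control is smooth at all the other times (Theorem \ref{th:structure}).
\item If the fields $f_i$ and $[f_i,f_j]$, $i,j\ge1$, span a distribution of constant dimension, the singular arc
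persists under perturbations of the endpoints if and only if the controlled distribution is involutive (Theorem
\ref{th:stable}).
\item For $m=2$, in the non-involutive case and under an explicit non-degeneracy condition, moving the endpoints is
enough to produce robust chattering (Theorem \ref{th:endpoints}).
\item For $m=2$ and every $k$, a $C^\infty$-small perturbation of the problem chatters robustly $k$ times (Theorem
\ref{th:dense}).
\item Hence globally time-optimal controls chatter for an open set of problems on every manifold of dimension $n\ge3$,
if $U$ is any planar convex body or any polytope of dimension $m\ge2$ (Theorem \ref{th:open}).
\end{enumerate}
By (5), generic data do not guarantee that an optimal control is piecewise smooth, even for the square or the disk in
dimension three. We do not describe the minimizers near the endpoints, and we make no claim of robust chattering for
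balls of dimension $m\ge3$.

The proofs rest on the following facts.
\begin{itemize}
\item Near the reference extremal $A$ varies slowly. A Lyapunov function, of the kind used in turnpike theory, then
confines $\varphi$ to the size $|A|^2$.
\item Where $A\neq0$, Goh condition keeps the control on $\partial U$. The confinement keeps its averages over times of
order $|A|$ close to the singular control. So the control oscillates, and its frequency is not integrable up to a zero
of $A$.
\item For two inputs $A$ reduces to a scalar. A change of sign forces a zero, and is an open condition.
\item The lower bound on $\varphi$ comes from a blow-up, which leads to a problem on cycles in $\R^m$. Problems on
cycles also appear in Dmitruk's Legendre-type conditions \cite{Dm}. The identity that we use is of the same type as the
equality between energy and critical value in Ma\~n\'e's theory \cite{Ma}.
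\end{itemize}

Section \ref{sec:ass} contains the assumptions, Section \ref{sec:pert} the basic properties of the perturbed problems,
and Section \ref{sec:est} the estimates. The theorems are stated and proved in Section \ref{sec:res} and illustrated in
Section \ref{sec:ex}. Two appendices deal with Goh condition and with the link to \cite{CS}.

\section{Notations and standing assumptions}\label{sec:ass}

We write $L_f$ for the Lie derivative, $f_{ij}=[f_i,f_j]$, $f_u=f_0+\sum_i u_if_i$, and
\[
\cD=\operatorname{span}\{f_1,\dots,f_m\},\qquad \cD^2=\cD+\operatorname{span}\{f_{ij}:i,j\ge1\}.
\]
An \emph{adjoint curve} along a trajectory $\xi$ with control $u$ is a curve $\lambda(t)\in T^*_{\xi(t)}M$ that solves
$\dot\lambda=-\lambda\,Df_u$ in coordinates. For every vector field $h$ it satisfies
\begin{equation}\label{eq:der}
\frac{d}{dt}\langle\lambda,h\rangle=\langle\lambda,[f_u,h]\rangle .
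\end{equation}
A \emph{lift} is a non-zero adjoint curve such that $u(t)$ maximizes $v\mapsto\langle\lambda(t),f_v\rangle$ over $U$ for
a.e.\ $t$, and the maximum, which is then constant in time, is non-negative. The lift is \emph{normal} if this constant
is $1$ and \emph{abnormal} if it is $0$. It is a \emph{Goh lift} if $\langle\lambda(t),f_{ij}\rangle=0$ for all
$i,j\ge1$ and a.e.\ $t$ such that $u(t)\in\inter U$.

We fix a reference trajectory $\wxi:[0,\wT]\to M$ from $\wq_0$ to $\wq_f$, with a continuous control
$\wu:[0,\wT]\to\inter U$. The next two assumptions are in force throughout Sections \ref{sec:ass}--\ref{sec:res}.

\begin{ass}[Calibration]\label{a:cal}
There are a compact neighborhood $V$ of $\wxi([0,\wT])$ and a smooth function $S$ on a neighborhood of $V$ such that
\[
L_{f_i}S=0\quad(i=1,\dots,m),\qquad \chi:=1-L_{f_0}S\ge0,\qquad \chi\circ\wxi=0 .
\]
\end{ass}

We normalize $S$ so that $S(\wxi(t))=t$. Since $d\chi=0$ along $\wxi$, the curve $\wla=dS\circ\wxi$ is a normal lift.

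\begin{ass}[Strengthened generalized Legendre condition]\label{a:leg}
The symmetric matrix $B(t)=\big(L_{f_j}L_{f_i}\chi(\wxi(t))\big)_{i,j=1}^m$ is positive definite for all $t\in[0,\wT]$.
\end{ass}

Appendix \ref{app:cal} derives these assumptions from those of \cite{CS}. The third one is used only where we say so.

\begin{ass}[Corank one]\label{a:cor}
Every adjoint curve along $\wxi$ that annihilates $\cD$ on $[0,\wT]$ is a multiple of $\wla$.
\end{ass}

Assumptions \ref{a:cal} and \ref{a:leg} have the following consequences.
\begin{enumerate}[(P1)]
\item Near the arc, $Z=\{L_{f_1}\chi=\dots=L_{f_m}\chi=0\}$ is a submanifold with $TM|_Z=TZ\oplus\cD$. So exactly one
field on $Z$ of the form $f_Z=f_0+\sum\nu_if_i$ is tangent to $Z$, and it is smooth. The zeros of $\chi$ near the arc lie
in $Z$. Hence $\wxi$ is an integral curve of $f_Z$, the control $\wu$ is smooth, and the arc is embedded. We compute in
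a single chart containing it.
\item A trajectory in $V$ from $\wq_0$ to $\wq_f$ has duration $\wT+\int\chi\,dt$. If this equals $\wT$, the trajectory
follows $f_Z$. Thus $\wxi$ is the unique minimizer in $V$.
\item We have $\langle dS,f_{0i}\rangle=L_{f_i}\chi$ and $\langle dS,[f_0,f_{ij}]\rangle=L_{f_{ij}}\chi$. Therefore, for
$i,j,l\ge1$, the lift $\wla$ annihilates $f_i$, $f_{0i}$, $f_{ij}$, $[f_0,f_{ij}]$ and $[f_l,f_{ij}]$. Moreover
$\langle\wla,[f_j,f_{0i}]\rangle=B_{ij}$, so that \eqref{eq:der} gives
$\langle\wla,[f_v,f_{0i}]\rangle=\big(B(v-\wu)\big)_i$ for all $v\in\R^m$.
\item Since $\chi\ge0$, we have $|d\chi|^2\le C\chi$ near the arc.
\end{enumerate}
To compare curves defined on different intervals, we extend $\wxi,\wla,\wu,B$ as constants for $t>\wT$.

\section{Perturbed problems}\label{sec:pert}

A \emph{problem} is a collection $\cP=(g_0,\dots,g_m;q_0,q_f)$ of smooth fields and endpoints, and
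$\wP=(f_0,\dots,f_m;\wq_0,\wq_f)$. The set $U$ is fixed, and the fields are compared in $C^2(V)$. Unless otherwise
stated, a \emph{minimizer} is a time-optimal trajectory among those contained in $V$.

We use the standard compactness property of control-affine systems with convex $U$. If the fields converge, trajectories
in $V$ of bounded duration have a subsequence that converges uniformly to a trajectory, with weak$^*$ convergence of the
controls. Bounded adjoint curves have uniformly convergent subsequences, and the maximum condition passes to the limit.
Together with (P2) this gives:
\begin{enumerate}[(P5)]
\item[(P5)] If $\cP_k\to\wP$ and $\xi_k$ are trajectories of $\cP_k$ in $V$ with $\limsup T_k\le\wT$, then $T_k\to\wT$,
$\xi_k\to\wxi$ uniformly and $u_k\to\wu$ weakly$^*$.
\end{enumerate}

\subsection{Convergence of the lifts}

\begin{proposition}\label{p:conv}
Let Assumption \ref{a:cor} hold. There is an open neighborhood $\mathcal N$ of $\wP$ with the following properties.
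\begin{enumerate}[(i)]
\item Every $\cP\in\mathcal N$ has a minimizer. Each minimizer lies in $\inter V$, has no abnormal lift, and has a normal
Goh lift.
\item As $\cP\to\wP$, the minimum time tends to $\wT$ and all normal lifts of all minimizers converge uniformly to $\wla$.
\item If $\cP_k\to\cP\in\mathcal N$, any sequence of normal lifts of minimizers of $\cP_k$ has a subsequence converging to
a normal lift of a minimizer of $\cP$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\xi\subset\inter V$ be a trajectory of a problem $\cP$ with no abnormal lift. We claim that nearby problems have
trajectories in $V$ of nearby duration. Rescale time to $[0,1]$, and consider the image of the convex set
$\R\times(L^\infty([0,1],U)-u)$ under the differential of the endpoint map with respect to $(T,u)$. A covector
supporting this image at $0$ would give an abnormal lift. So there is an $n$-simplex of variations whose image contains
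$0$ in its interior. On any sufficiently small homothetic copy of this simplex the endpoint map has non-zero degree at
$q_f$. This persists under small perturbations of $\cP$, which proves the claim.

By Assumption \ref{a:cor} the claim applies to $\wxi$. Thus problems near $\wP$ have minimizers, and these converge to
$\wxi$ by (P5). Lifts of unit norm accumulate only at lifts of $\wxi$. The latter annihilate $\cD$, because
$\wu\in\inter U$, so they are positive multiples of $\wla$. This excludes abnormal lifts and proves (ii). Goh lifts exist
by Lemma \ref{l:goh}, and (i) follows. Finally, the claim now applies to the minimizers of any $\cP\in\mathcal N$. So the
minimum time is upper semicontinuous on $\mathcal N$, and compactness gives (iii).
\end{proof}

\subsection{Problems with free endpoints}

To find endpoints whose minimizers have prescribed properties, we use an auxiliary cost. Let $O_0,O_f\subset V$ be
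disjoint compact neighborhoods of $\wq_0,\wq_f$, and let $\alpha,\beta$ be smooth functions. On the trajectories of a
system $(g_i)$ that go from $O_0$ to $O_f$ within $V$, set
\begin{equation}\label{eq:J}
\begin{aligned}
J&=T-S(\xi(T))+S(\xi(0))+\alpha(\xi(0))+\beta(\xi(T))\\
&=\int_0^T(1-L_{g_u}S)\,dt+\alpha(\xi(0))+\beta(\xi(T)).
\end{aligned}
\end{equation}
If there is such a trajectory, the minimum of $J$ is attained.

\begin{lemma}\label{l:bolza}
Let $\xi$ minimize $J$, and let $\cP$ be the problem with fields $g_i$ and the endpoints of $\xi$. Then $\xi$ is a
minimizer of $\cP$, and every minimizer of $\cP$ minimizes $J$. If $\xi$ is close enough to $\wxi$, it has a normal Goh
lift $\lambda=dS(\xi)+p$, where
\begin{equation}\label{eq:p}
\dot p=-p\,Dg_u-d(L_{g_u}S),\qquad p(0)=d\alpha,\qquad p(T)=-d\beta .
\end{equation}
\end{lemma}

\begin{proof}
For fixed endpoints $J-T$ is constant, which gives the first statement. Near $\wxi$ the constraints $V,O_0,O_f$ are
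inactive. The maximum principle with free endpoints and free time then gives a normal lift with
$\lambda(0)=dS+d\alpha$ and $\lambda(T)=dS-d\beta$. It is a Goh lift by Lemma \ref{l:goh}. The equation for $p$ follows
from $\frac{d}{dt}dS(\xi)=d(L_{g_u}S)-dS\,Dg_u$.
\end{proof}

\section{Estimates near the reference extremal}\label{sec:est}

An adjoint curve $\lambda:[0,T]\to T^*M$ of a system $(g_i)$ is \emph{$\delta$-close} if $\|g_i-f_i\|_{C^2(V)}$,
$|T-\wT|$ and $\sup|\lambda-\wla|$ are at most $\delta$. For $i,j=1,\dots,m$ we put
\[
\varphi_i=\langle\lambda,g_i\rangle,\qquad \eta_i=\langle\lambda,g_{0i}\rangle,\qquad
G_{ij}=\langle\lambda,g_{ij}\rangle,\qquad A_{ij}=G_{ji}.
\]
The skew-symmetric matrix $A$ is the \emph{Goh matrix}. By (P3), $\varphi$, $\eta$ and $A$ are $O(\delta)$, and by
\eqref{eq:der}
\begin{equation}\label{eq:main}
\dot\varphi=\eta+Au,\qquad \dot\eta=B(u-\wu)+O(\delta),\qquad \dot A=O(\delta).
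\end{equation}
Let $r>0$ be the distance between $\wu([0,\wT])$ and $\partial U$, and let $I_\delta=(\sqrt\delta,T-\sqrt\delta)$. In the
next two propositions $\delta$ is sufficiently small, and the positive constants depend only on the reference data.

\begin{proposition}\label{p:upper}
Every $\delta$-close lift satisfies $|\varphi|+|\eta|^2\le C|A|^2$ on $I_\delta$.
\end{proposition}

\begin{proof}
Set $a=|A|$, $\rho=(|\varphi|+|\eta|^2+a^2)^{1/2}$ and $W=\langle\varphi,B^{-1}\eta\rangle$. By \eqref{eq:main},
$|\frac{d}{dt}\rho^2|\le C\rho$, so $\rho$ is Lipschitz with a uniform constant. The maximum condition gives
$\langle\varphi,u-\wu\rangle\ge r|\varphi|$. Hence
\begin{equation}\label{eq:W}
\dot W=\langle\eta+Au,B^{-1}\eta\rangle+\langle\varphi,u-\wu+O(\delta)\rangle\ge c_0\rho^2-C_0a^2,
\qquad |W|\le C_0\rho^3 .
\end{equation}

Let $w$ be the real cube root of $W$, so that $|w|\le C\delta^{2/3}$. By \eqref{eq:W} there are $K,c_1>0$ such that
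$\dot w\ge2c_1$ on the open set $\{|w|>Ka\}$. For small $\delta$ we have $K|\dot a|\le c_1$. So if $w-Ka$ is positive at a
time $t$, it increases at rate at least $c_1$ up to time $T$, and $T-t\le C\delta^{2/3}$. Arguing backwards, if $w+Ka$ is
negative at $t$, then $t\le C\delta^{2/3}$. Therefore
\begin{equation}\label{eq:Wa}
|W|\le K^3a^3\qquad\text{on }[\sqrt\delta/2,\,T-\sqrt\delta/2].
\end{equation}

Now let $t\in I_\delta$, and suppose that $\rho_0=\rho(t)>0$ and $a(t)\le\theta\rho_0$. Since $\rho_0\le C\sqrt\delta$, we
can fix $c_2>0$ so that $[t,t+c_2\rho_0]$ lies in the interval of \eqref{eq:Wa} and $\rho\ge\rho_0/2$ on it. There we also
have $a\le\theta'\rho_0$, with $\theta'=\theta+C\delta$. Integrating \eqref{eq:W} and dividing by $\rho_0^3$, we get
\[
c_2\big(c_0/4-C_0\theta'^2\big)\le 2K^3\theta'^3 .
\]
This is false if $\theta$ and $\delta$ are below a fixed constant. Thus $\rho\le Ca$ on $I_\delta$.
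\end{proof}

\begin{proposition}\label{p:osc}
A $\delta$-close Goh lift has the following properties on $I_\delta$.
\begin{enumerate}[(i)]
\item In the interior of $\{A=0\}$ the control is smooth and takes values in $\inter U$.
\item On $\{A\neq0\}$ the control lies in $\partial U$ a.e., and for every interval $I\subset\{A\ne0\}$
\begin{equation}\label{eq:var}
\Var_I u\ \ge\ c\int_I\frac{dt}{|A(t)|}-C .
\end{equation}
\item Every boundary point of $\{A=0\}$ is a chattering time.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Proposition \ref{p:upper}, $\eta=0$ on this set. The equation $\dot\eta=0$ is a linear system for $u$ with matrix
$B+O(\delta)$. So $u$ is a smooth function of $\lambda$, hence of $t$, and $u=\wu+O(\delta)$.

(ii) The first statement is the definition of a Goh lift. For \eqref{eq:var} we may take $I$ compact. Fix a large number
$L$, and consider an interval $[t,t+L|A(t)|]\subset I$. If $L\delta$ is small, $|A|$ stays between $|A(t)|/2$ and
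$2|A(t)|$ on it. Let $\bar u$ be the mean of $u$ over this interval. Integrating the equation for $\eta$ and using
$|\eta|\le C|A|$, we find
\[
|\bar u-\wu(t)|\le C(L^{-1}+L\delta)\le r/2,
\]
where we choose first $L$ and then $\delta$. Since $u\in\partial U$, we have $|u-\bar u|\ge r/2$ a.e. So the interval
contributes at least $r/2$ to the variation, and at most $2L$ to $\int dt/|A|$. We can split $I$ into finitely many such
intervals and one incomplete interval. This gives \eqref{eq:var} with $c=r/(4L)$ and $C=r/2$.

(iii) Every neighborhood of a boundary point contains an open interval on which $A\ne0$, and at one end of which $A=0$.
As $A$ is Lipschitz, the integral in \eqref{eq:var} diverges on that interval.
\end{proof}

Goh condition says that $A$ vanishes where $\varphi$ vanishes identically with an interior control. The next proposition
is a quantitative version, valid for minimizers.

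\begin{proposition}\label{p:lower}
Let Assumption \ref{a:cor} hold, let $\partial U$ be smooth, and let $\tau>0$. There are $c>0$ and a neighborhood of
$\wP$ in which every normal lift of every minimizer satisfies $|\varphi|\ge c|A|^2$ on $[\tau,\wT-\tau]$.
\end{proposition}

\begin{proof}
Otherwise there are problems $\cP_k\to\wP$, normal lifts of their minimizers, and times $t_k\to t_*\in[\tau,\wT-\tau]$
such that $a=a_k:=|A(t_k)|>0$ and $\varphi(t_k)=o(a^2)$. By Proposition \ref{p:conv} the lifts are $\delta_k$-close with
$\delta_k\to0$, so $a\to0$. We pass to subsequences freely and mostly omit the index $k$.

\smallskip
\emph{Step 1: blow-up.} Let $u_*=\wu(t_*)$, $B_*=B(t_*)$ and $U_*=U-u_*$, and let $h$ be the support function of $U_*$.
Consider
\[
a^{-2}\varphi,\qquad a^{-1}B_*^{-1}(\eta+Au_*),\qquad a^{-1}A
\]
as functions of $s=(t-t_k)/a$. By \eqref{eq:main} and Proposition \ref{p:upper}, they converge locally uniformly on $\R$ to
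bounded functions $\Phi$, $Y$ and to a constant matrix $A_*\ne0$. Moreover $u-u_*\to\dot Y$ weakly$^*$, and
\begin{equation}\label{eq:cell}
\dot Y\in U_*,\qquad \dot\Phi=B_*Y+A_*\dot Y,\qquad \langle\Phi,\dot Y\rangle=h(\Phi),\qquad \Phi(0)=0 .
\end{equation}

\smallskip
\emph{Step 2: a consequence of optimality.} Fix $R>0$ and put $t_\pm=t_k\pm Ra$. Let $u'$ be a control with values in $U$
that equals $u$ outside $[t_-,t_+]$ and satisfies $\int(u'-u)\,dt=0$. Let $\xi'$ be its trajectory from $q_0$. We claim
that
\begin{equation}\label{eq:gain}
\langle\lambda(t_+),\xi'(t_+)-\xi(t_+)\rangle\le C_Ra^4 .
\end{equation}
To prove this we restore the final point by means of two-sided variations.

Let $\gamma_t(v)=\min\{\sigma\ge0:v-\wu(t)\in\sigma(U-\wu(t))\}$. This function is smooth for $v\ne\wu(t)$. For small
$e\in\R^m$ put
\[
\vartheta_t(e)=\gamma_t(u(t)+e)-\gamma_t(u(t))\quad\text{if }\gamma_t(u(t))\ge1/2,\qquad
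\vartheta_t(e)=0\quad\text{otherwise}.
\]
In both cases $\gamma_t(u(t)+e)\le1+\vartheta_t(e)$. Hence, for small $\omega=(e_0,e)\in\R\times L^\infty(\R,\R^m)$,
\[
X_t^\omega:=(1+e_0)\big(g_{u+e}+\vartheta_t(e)\,g_{\wu}\big)=(1+e_0)(1+\vartheta_t(e))\,g_v,\qquad
v=\wu+\frac{u+e-\wu}{1+\vartheta_t(e)}\in U .
\]
Starting from $q_0$, follow $X^\omega_t$ on $[0,T]\setminus[t_-,t_+]$ and $g_u$ on $[t_-,t_+]$. Call the final point
$\cE(\omega)$, and define $\cE'(\omega)$ in the same way with $g_{u'}$ on $[t_-,t_+]$. After reparametrization, both
curves are admissible trajectories of duration
\[
\cT(\omega)=2Ra+\int_{[0,T]\setminus[t_-,t_+]}(1+e_0)(1+\vartheta_t(e))\,dt .
\]
Along $\xi$ we have $\langle\lambda,X^\omega_t\rangle\le(1+e_0)(1+\vartheta_t(e))$, with equality at $\omega=0$.
Differentiating at $\omega=0$, we obtain
\begin{equation}\label{eq:lag}
\lambda(T)\,D\cE(0)=D\cT(0).
\end{equation}

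Let $b(t)$ be the weak$^*$ limit of $\nabla\vartheta_t(0)$. As $k\to\infty$, $D\cE(0)\omega$ converges to the integral of
$(e_0+\langle b,e\rangle)f_{\wu}+\sum e_if_i$, transported to $\wq_f$ by the reference flow. This limit map is onto.
Indeed, let $\pi$ be an adjoint curve along $\wxi$ whose final value annihilates its range, and let
$H=\langle\pi,f_{\wu}\rangle$. Then $\int H\,dt=0$ and $\langle\pi,f_i\rangle=-b_iH$. By \eqref{eq:der},
$\dot H=-\langle b,d\wu/dt\rangle H$, so $H$ has constant sign. Thus $H=0$ and $\pi$ annihilates $\cD$. Assumption
\ref{a:cor} gives $\pi=0$.

We restrict $\omega$ to an $n$-dimensional subspace on which the limit map is invertible. Near $0$, the maps $\cE$, $\cE'$
and $\cT$ are bounded in $C^2$ uniformly in $k$. The flow of $g_u$ over $[t_-,t_+]$ is
$q\mapsto q+\int g_{u(t)}(q)\,dt$ up to $O(a^2)$ in $C^1$, and the same holds for $u'$. As $\int(u'-u)\,dt=0$, it follows
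that $\cE'-\cE=O(a^2)$ in $C^1$. By the inverse function theorem there is $\omega=O(a^2)$ with
$\cE'(\omega)=q_f=\cE(0)$, and then
\[
D\cE(0)\omega=\cE(0)-\cE'(0)+O(a^4).
\]
Optimality and \eqref{eq:lag} give
\[
0\le\cT(\omega)-T=\langle\lambda(T),\cE(0)-\cE'(0)\rangle+O(a^4)
=\langle\lambda(t_+),\xi(t_+)-\xi'(t_+)\rangle+O(a^4),
\]
which is \eqref{eq:gain}.

\smallskip
\emph{Step 3: the limit minimizes an action.} Put $y(t)=\int_{t_-}^t(u'-u)$ and $u^\sigma=u+\sigma\dot y$, for
$0\le\sigma\le1$. Let $\xi^\sigma$ be the trajectory of $u^\sigma$ from $q_0$. Let $\lambda^\sigma$ be the adjoint curve
along it that has the components of $\lambda(t_+)$ at time $t_+$. Since $\xi^\sigma(t_+)=\xi(t_+)+O(a^2)$, equations
\eqref{eq:main} for $\lambda^\sigma$ and for $\lambda$ give
\[
\eta^\sigma=\eta+\sigma B_*y+o(a),\qquad A^\sigma=A+o(a)\qquad\text{on }[t_-,t_+].
\]
As $y=O(a)$ and $y(t_\pm)=0$, an integration by parts yields
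\[
\frac{d}{d\sigma}\langle\lambda(t_+),\xi^\sigma(t_+)\rangle=\int_{t_-}^{t_+}\langle\varphi^\sigma,\dot y\rangle\,dt
=-\int_{t_-}^{t_+}\langle\dot\varphi+\sigma(B_*y+A\dot y),y\rangle\,dt+o(a^3).
\]
So \eqref{eq:gain} implies
\begin{equation}\label{eq:ineq}
\int_{t_-}^{t_+}\big\langle\dot\varphi+\tfrac12(B_*y+A\dot y),y\big\rangle\,dt\ge o(a^3).
\end{equation}

Call a Lipschitz curve $Y'$ in $\R^m$ \emph{feasible} if $\dot Y'\in U_*$, and define its action as
$\frac12\int\langle B_*Y'+A_*\dot Y',Y'\rangle\,ds$. Let $Y'$ be feasible on $[-R,R]$, with $Y'(\pm R)=Y(\pm R)$, and
suppose that on some subinterval $\dot Y'$ is a constant in $\inter U_*$. Take $u'=u_*+\dot Y'$ on $[t_-,t_+]$, corrected
by $o(1)$ on that subinterval so that $\int(u'-u)\,dt=0$. Then $y/a\to\Delta:=Y'-Y$ uniformly, with weak$^*$ convergence of
the derivatives. Dividing \eqref{eq:ineq} by $a^3$, we get in the limit
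\[
\int_{-R}^R\big\langle B_*Y+A_*\dot Y+\tfrac12(B_*\Delta+A_*\dot\Delta),\Delta\big\rangle\,ds\ge0 .
\]
Since $A_*$ is skew-symmetric, the left-hand side is the action of $Y'$ minus that of $Y$.

\smallskip
\emph{Step 4: averaging.} Let $\kappa$ be the infimum of the mean action of the periodic feasible curves. On a small
circle about the origin, run at a fixed speed, the term in $A_*$ is of first order in the radius and the term in $B_*$ is
of second order. For a suitable plane and orientation this gives $\kappa<0$.

Choose $R_j\to\infty$ such that the means of $\frac12\langle B_*Y,Y\rangle$ and of $\frac12\langle A_*\dot Y,Y\rangle$
over $[-R_j,R_j]$ converge, say to $\mu_2$ and $\mu_1$. Any two points of a bounded set can be joined by a slow straight
segment of fixed duration and bounded action. Joining $Y(\pm R_j)$ in this way to a periodic curve, we deduce from Step 3
that $\mu_2+\mu_1\le\kappa$. For $\sigma>0$, the curve $\sigma Y(s/\sigma)$, $|s|\le\sigma R_j$, is feasible. Closing it
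with a segment, we get $\sigma^2\mu_2+\sigma\mu_1\ge\kappa$. So this polynomial in $\sigma$ has minimum $\kappa$ at
$\sigma=1$, that is,
\[
\mu_1=-2\mu_2,\qquad \mu_2=-\kappa>0 .
\]
By \eqref{eq:cell}, $\frac{d}{ds}h(\Phi)=\langle\dot\Phi,\dot Y\rangle=\langle B_*Y,\dot Y\rangle$ a.e. Hence the energy
$E=h(\Phi)-\frac12\langle B_*Y,Y\rangle$ is constant, and $E\le0$ because $\Phi(0)=0$. On the other hand
$\langle\Phi,Y\rangle$ is bounded, and its derivative is $\langle B_*Y+A_*\dot Y,Y\rangle+h(\Phi)$. Taking means, we find
$0=3\mu_2+2\mu_1+E$. So $E=\mu_2>0$, a contradiction.
\end{proof}

\section{The results}\label{sec:res}

We begin with the description of the perturbed minimizers, for any number of inputs.

\begin{theorem}[Structure of nearby minimizers]\label{th:structure}
Let Assumptions \ref{a:cal}--\ref{a:cor} hold and let $\tau>0$. There are $c,C>0$ and a neighborhood of $\wP$ in which
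every problem has a minimizer, and every minimizer has a normal lift with the following properties on $(\tau,\wT-\tau)$.
\begin{enumerate}[(i)]
\item $|\varphi|\le C|A|^2$.
\item In the interior of $\{A=0\}$ the control is smooth and singular. On $\{A\ne0\}$ it lies in $\partial U$ a.e.\ and
satisfies \eqref{eq:var}.
\item Every boundary point of $\{A=0\}$ is a chattering time.
\end{enumerate}
If $\partial U$ is smooth and has positive curvature, then in addition:
\begin{enumerate}[(i)]
\item[(iv)] $|\varphi|\ge c|A|^2$, and on $\{A\ne0\}$ the control is smooth, with $|\dot u|\le C/|A|$. In particular the
chattering times in $(\tau,\wT-\tau)$ are exactly the boundary points of $\{A=0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (i)--(iii) follow from Propositions \ref{p:conv}, \ref{p:upper} and \ref{p:osc}, and the first inequality in
(iv) is Proposition \ref{p:lower}. Under the hypothesis of (iv), the point of $U$ that maximizes
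$\langle\varphi,\cdot\rangle$ is a smooth function of $\varphi\neq0$, homogeneous of degree zero. So $u$ is smooth where
$A\ne0$, and $|\dot u|\le C|\dot\varphi|/|\varphi|$. Finally $|\dot\varphi|\le C|A|$ by Proposition \ref{p:upper}.
\end{proof}

\subsection{Moving the endpoints}

In this subsection we first keep the fields $f_i$ fixed. Let $m\ge2$. Let $v(0)$ be the projection of $f_{12}(\wq_0)$ on
$T_{\wq_0}Z$ along $\cD$, and put $v(t)=\exp(tf_Z)_*v(0)$. We shall use the non-degeneracy condition
\begin{equation}\tag{N}
D^2\chi(\wxi(t))\,v(t)\ne0\ \text{ for some }t\in[0,\wT],\qquad\text{or}\qquad v(\wT)\notin\cD^2_{\wq_f}.
\end{equation}
It implies $f_{12}(\wq_0)\notin\cD$. Conversely, if $f_{12}(\wq_0)\notin\cD$, then (N) holds as soon as the Legendre form
$D^2\chi(\wq_0)$ is positive definite on $\cD^2$, and not only on $\cD$.

\begin{lemma}\label{l:tilt}
Suppose that $f_{12}(\wq_f)\notin\cD$. There are $C,\tau_1>0$ and, for every small $\eps>0$, endpoints within distance
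$C\eps$ of $\wq_0,\wq_f$ with the following property. Minimizers exist, and each of them has a normal Goh lift such that
\[
|A|\le C\eps\ \text{ on }[0,T],\qquad G_{12}\le-\eps/2\ \text{ on }[T-\tau_1,T].
\]
These lifts are $\delta$-close, with $\delta\to0$ as $\eps\to0$. If \textup{(N)} holds, we can also require
$G_{12}\ge\eps/2$ on $[0,\tau_1]$.
\end{lemma}

\begin{proof}
Take coordinates $(s,x)\in\R\times\R^{n-1}$ centered at $\wq_f$ in which $f_{12}=\partial_s$, and put
$\beta=|x|^2+\eps s$. If (N) holds, define $\alpha$ in the same way near $\wq_0$. Otherwise put $\alpha=|q-\wq_0|^2$. Let
$s_0,s_f$ be the $s$-coordinates of the endpoints of a trajectory, with $s_0:=0$ in the second case. The cost
\eqref{eq:J} is then $J_\eps=J_0+\eps(s_0+s_f)$, where $J_0$ is the sum of $\int\chi\,dt$ and of the quadratic terms. We
claim that, for $O_0,O_f$ small enough,
\begin{equation}\label{eq:growth}
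\sigma:=|s_0|+|s_f|\le C\sqrt{J_0}.
\end{equation}

If not, there is a sequence of trajectories with $\sigma\to0$ and $\sqrt{J_0}=o(\sigma)$. Since $L_{f_{12}}S=0$, their
durations are $\wT+o(\sigma)$, and they converge to $\wxi$ by (P5). Every point near the arc can be written uniquely as
$q=\exp(\sum y_if_i)(\Pi q)$ with $\Pi q\in Z$ and $y$ small. By Assumption \ref{a:leg} and (P4),
\[
|y|\le C|d\chi(q)|\le C\sqrt{\chi(q)} .
\]
On $Z$ we have $\Pi_*f_i=0$ for $i\ge1$, and $\Pi_*f_0=f_Z$. The controls are bounded, so $\zeta=\Pi\xi$ satisfies
\[
\dot\zeta=f_Z(\zeta)+O(|y|),\qquad \|y\|_{L^2}+\|d\chi(\zeta)\|_{L^2}=o(\sigma).
\]
By Gronwall's lemma, $\zeta(t)=\exp(tf_Z)(\wq_0)+s_0v(t)+o(\sigma)$ uniformly. Also
$\zeta(T)=\wq_f+s_f\Pi_*f_{12}(\wq_f)+o(\sigma)$. A limit point $(\bar s_0,\bar s_f)\ne0$ of $(s_0,s_f)/\sigma$ therefore
satisfies
\[
\bar s_0\,v(\wT)=\bar s_f\,\Pi_*f_{12}(\wq_f),\qquad \bar s_0\,D^2\chi(\wxi(t))\,v(t)=0\quad\text{for all }t .
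\]
The vector $\Pi_*f_{12}(\wq_f)$ is non-zero and belongs to $\cD^2$. So $\bar s_0\ne0$, which is absurd in the second case
and contradicts (N) in the first. This proves \eqref{eq:growth}.

The reference trajectory has $J_\eps=0$. By \eqref{eq:growth}, every minimizer of $J_\eps$ has $J_0\le C\eps^2$ and
$\sigma\le C\eps$, and so it tends to $\wxi$ as $\eps\to0$. We choose the endpoints of one such minimizer and apply Lemma
\ref{l:bolza}. Here $\dot p=-p\,Df_u+d\chi$, with $|p(T)|\le C\eps$ and $\|d\chi\|_{L^2}\le C\eps$. Hence
$\|p\|_\infty+\|\dot p\|_{L^2}\le C\eps$. Since $G_{ij}=\langle p,f_{ij}\rangle$, we obtain
\[
|A|\le C\eps,\qquad |G_{12}(t)-G_{12}(t')|\le C\eps|t-t'|^{1/2}.
\]
Finally \eqref{eq:p} gives $G_{12}(T)=-\eps$ and, under (N), $G_{12}(0)=\eps$.
\end{proof}

We say that $\wxi$ is \emph{stable} if, for every $\tau>0$ and all endpoints close enough to $\wq_0,\wq_f$, minimizers
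exist and are all singular on $[\tau,\wT-\tau]$.

\begin{theorem}[Stability and involutivity]\label{th:stable}
Let Assumptions \ref{a:cal} and \ref{a:leg} hold.
\begin{enumerate}[(a)]
\item If Assumption \ref{a:cor} holds and $\cD$ is involutive near the arc, then $\wxi$ is stable.
\item If $\cD^2_{\wq_f}\ne\cD_{\wq_f}$, then $\wxi$ is not stable. More precisely, there are $c,C>0$ and a compact interval
$I\subset(0,\wT)$ such that, for every small $\eps>0$, some endpoints within distance $C\eps$ of $\wq_0,\wq_f$ admit
minimizers, and all of them satisfy $u\in\partial U$ a.e.\ on $I$ and $\Var_Iu\ge c/\eps$.
\end{enumerate}
In particular, if Assumption \ref{a:cor} holds and $\cD^2$ has constant dimension near the arc, then $\wxi$ is stable if
and only if $\cD$ is involutive near the arc.
\end{theorem}

\begin{proof}
(a) Involutivity and Theorem \ref{th:structure}(i) give $|A|\le C|\varphi|\le C'|A|^2$. Since $A$ is small, it vanishes,
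and Theorem \ref{th:structure}(ii) applies.

(b) Relabel the fields so that $f_{12}(\wq_f)\notin\cD$. Apply Proposition \ref{p:osc}(ii) to the lifts of Lemma
\ref{l:tilt}, on $I=[\wT-\tau_1/2,\wT-\tau_1/4]$.
\end{proof}

For $m=2$ the matrix $A$ is determined by the scalar $G_{12}$. The next lemma turns changes of its sign into robust
chattering.

\begin{lemma}\label{l:robust}
Let $m=2$, let Assumption \ref{a:cor} hold, and fix $0<t_0<\dots<t_k<\wT$ and $c,C>0$. Let $\cP_\eps\to\wP$ as $\eps\to0$.
Suppose that every minimizer of $\cP_\eps$ has a normal lift with $|A|\le C\eps$ and $(-1)^jG_{12}(t_j)\ge c\eps$ for
$j=0,\dots,k$. Then $\cP_\eps$ chatters robustly $k$ times for all small $\eps>0$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the given lift, let $\lambda'$ be another normal lift of the same minimizer, and put
$\pi=\lambda'-\lambda$. By Proposition \ref{p:conv} both lifts are $\delta$-close with $\delta\to0$, so
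$\|\pi\|_\infty\to0$. Proposition \ref{p:upper}, applied to both, gives
\[
|\langle\pi,g_i\rangle|\le C(\eps^2+\|\pi\|_\infty^2)\qquad\text{on }I_\delta
\]
for $i=1,2$. The same holds for $i=0$, because $\langle\pi,g_u\rangle=0$. If $\|\pi\|_\infty/\eps^2\to\infty$ along a
sequence $\eps\to0$, then $\pi/\|\pi\|_\infty$ accumulates at a non-zero adjoint curve along $\wxi$ that annihilates
$f_0,f_1,f_2$. This contradicts Assumption \ref{a:cor}. So $\pi=O(\eps^2)$.

Thus, for small $\eps$, \emph{all} normal lifts of all minimizers of $\cP_\eps$ satisfy $(-1)^jG_{12}(t_j)>0$. By
Proposition \ref{p:conv}(iii) the same is true for all problems near $\cP_\eps$. Each interval $(t_{j-1},t_j)$ then
contains a boundary point of $\{A=0\}$, and Theorem \ref{th:structure}(iii) concludes the proof.
\end{proof}

\begin{theorem}[Chattering for a fixed system]\label{th:endpoints}
Let $m=2$. Suppose that Assumptions \ref{a:cal} and \ref{a:leg} and condition \textup{(N)} hold, and that
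$f_{12}(\wq_f)\notin\cD$. Then there are endpoints arbitrarily close to $\wq_0,\wq_f$ for which minimizers exist and all
have a chattering time. If Assumption \ref{a:cor} also holds, these problems chatter robustly.
\end{theorem}

\begin{proof}
Use the endpoints of Lemma \ref{l:tilt}. For small $\eps$, $G_{12}\ge\eps/2$ at $t_0=\tau_1/2$ and $G_{12}\le-\eps/2$ at
$t_1=\wT-\tau_1/2$. The two statements follow from Proposition \ref{p:osc}(iii) and Lemma \ref{l:robust}, respectively.
\end{proof}

\subsection{Moving the vector fields}

When the fields may also move, no hypothesis on the corank or on the brackets is needed.

\begin{theorem}\label{th:dense}
Let $m=2$, let Assumptions \ref{a:cal} and \ref{a:leg} hold, and let $k\ge1$. Then $\wP$ is a limit, in the $C^\infty$
topology, of problems that chatter robustly $k$ times.
\end{theorem}

\begin{proof}
The fields $f_1,f_2$ are independent along the arc and tangent to the level sets of $S$. So there are coordinates
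$(x,z)\in\R^{n-1}\times\R$ near the arc with $z=S$, $\wxi(t)=(0,t)$, and $f_i=\partial_{x_i}$ on the arc for $i=1,2$. Let
$\psi\ge0$ be a cut-off function, supported in this chart and equal to $1$ near the arc.

\smallskip
\emph{Step 1: a preliminary perturbation.} Replace $f_0$ by
\[
f_0+\psi\big(x_1\,b(z)\cdot\partial_x-\sigma|x|^2\partial_z\big),
\]
where $\sigma>0$ and $b$ is a polynomial with values in $\R^{n-1}$. The trajectory $\wxi$ and the calibration $S$ are
unchanged, and $\chi$ increases by $\sigma\psi|x|^2$. Thus Assumptions \ref{a:cal} and \ref{a:leg} persist, and
$\chi\ge\sigma|x|^2$ near the arc.

Since $d\chi=0$ on the arc, the $x$-component of an adjoint curve along $\wxi$ solves a closed equation
$\dot\pi_x=-\pi_x(N(t)+b(t)e_1^{\mathsf T})$. Here $e_1$ is the first basis vector and $N$ does not depend on $b$. If
$\pi_xe_1\equiv0$, then $\pi_xE_j\equiv0$ for all $j$, where
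\[
E_0=e_1,\qquad E_{j+1}=\dot E_j-(N+be_1^{\mathsf T})E_j .
\]
By induction, $E_{j+1}+b^{(j)}$ depends only on the derivatives of $b$ of order less than $j$. So we can choose
$b(0),\dots,b^{(n-3)}(0)$ successively, as small as we like, so that $E_0(0),\dots,E_{n-2}(0)$ are independent. Then
$\pi_xe_1\equiv0$ implies $\pi_x\equiv0$, which gives Assumption \ref{a:cor}. As $\sigma$ and $b$ are arbitrarily small,
it suffices to prove the theorem for this new reference problem.

\smallskip
\emph{Step 2: forcing the signs.} Fix $0<t_0<\dots<t_k<\wT$. Let $\theta:\R\to[-1,1]$ be smooth, with compact support in
$(0,\wT)$ and $\theta(t_j)=(-1)^j$. Its $L^2$ norm $\|\theta\|_2$ can be made arbitrarily small. Put
\[
g_0=f_0,\qquad g_1=f_1,\qquad g_2=f_2+\eps\,\psi\,\theta(z)\,x_1\,\partial_z .
\]
In what follows $C$ does not depend on $\theta$ or $\eps$, and $\eps$ is small depending on $\theta$. With
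$\alpha=|q-\wq_0|^2$ and $\beta=|q-\wq_f|^2$, the cost \eqref{eq:J} is
\[
J=\int_0^T\big(\chi-\eps\,\psi\,\theta(z)\,x_1u_2\big)\,dt+\alpha(\xi(0))+\beta(\xi(T)).
\]
The curve $\wxi$ is still a trajectory, and it has $J=0$. So along a minimizer of $J$ we have
$\int\chi\,dt+\alpha+\beta=O(\eps)$, and the minimizer tends to $\wxi$ by (P5). In particular $\psi=1$ along it and
$\|\theta\circ z\|_{2}\le2\|\theta\|_2$. Using $J\le0$ again, we get
\[
\sigma\|x\|_2^2\le\int_0^T\chi\,dt+\alpha+\beta\le C\eps\|\theta\|_2\|x\|_2 .
\]
Hence $\|x\|_2$, $\|d\chi\|_2$ and $|\xi(T)-\wq_f|$ are at most $C\eps\|\theta\|_2$. Equation \eqref{eq:p} reads
\[
\dot p=-p\,Dg_u+d\chi-\eps u_2\big(\theta(z)\,dx_1+\theta'(z)\,x_1\,dz\big).
\]
Once $\eps\|\theta'\|_\infty\le1$, it gives $\|p\|_\infty\le C\eps\|\theta\|_2$.

Near the arc $g_{12}=f_{12}+\eps\theta(z)\partial_z+O(\eps|x|)$. Therefore, uniformly in $t$,
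\[
G_{12}(t)=\langle p,f_{12}\rangle+\eps\,\theta(t)+o(\eps).
\]
Fix $\theta$ with $\|\theta\|_2$ so small that the first term is at most $\eps/4$ in absolute value. Then
$|G_{12}|\le2\eps$ and $(-1)^jG_{12}(t_j)\ge\eps/2$. Let $\cP_\eps$ have the fields $g_i$ and the endpoints of a minimizer
of $J$. It converges to the reference problem in $C^\infty$, and by Lemma \ref{l:bolza} it satisfies the hypotheses of
Lemma \ref{l:robust}.
\end{proof}

The last theorem refers to no singular arc, and its minimizers are global.

\begin{theorem}[Robust chattering]\label{th:open}
Let $M$ be a manifold of dimension $n\ge3$ and let $k\ge1$. Let $U$ be a convex body in $\R^2$, or a convex polytope with
non-empty interior in $\R^m$, $m\ge2$. Then there is a non-empty $C^2$-open set of data $(f_0,\dots,f_m;q_0,q_f)$ for
which problem \eqref{eq:min}-\eqref{eq:sys} has a global minimizer, and the control of every global minimizer has at least
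$k$ chattering times.
\end{theorem}

\begin{proof}
First let $m=2$. An affine change of the control variable only recombines the fields, so we may assume $0\in\inter U$. In
a chart of $M$ with range $\R^{n-1}\times\R$ consider
\[
f_0=(1-|x|^2)\,\partial_z,\qquad f_1=\partial_{x_1},\qquad f_2=\partial_{x_2},\qquad \wxi(t)=(0,t),\quad 0\le t\le1 .
\]
Assumptions \ref{a:cal} and \ref{a:leg} hold with $S=z$. Take for $V$ a ball so large that no trajectory of a nearby
system starting near $0$ reaches $\partial V$ before time $2$. Cut off the fields outside a neighborhood of $V$. For nearby
problems whose minimum time in $V$ is less than $2$, the minimizers in $V$ are exactly the global ones. This applies to
the problems built in the proof of Theorem \ref{th:dense}, and settles the case $m=2$.

Now let $U$ be a polytope and $m\ge3$. Choose a two-dimensional face $U'$. After an affine change,
$U'\subset\R^2\times\{0\}$ contains $0$ in its relative interior, and $u_3<0$ on $U\setminus U'$. Take $f_0,f_1,f_2$ as
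above, modified by Step 1 of the previous proof so that Assumption \ref{a:cor} holds for the two-input problem with
control set $U'$. Put $f_3=\partial_z$ and $f_j=0$ for $j>3$, and enlarge $V$ accordingly.

A trajectory in $V$ from $\wq_0$ to $\wq_f$ has duration $1+\int(\chi-u_3)\,dt$, so $\wxi$ is still the unique minimizer.
The minimum time of a nearby problem is at most that of its restriction to $U'$, which tends to $1$. Hence the minimizers
converge to $\wxi$. Their lifts of unit norm accumulate only at lifts of $\wxi$. These annihilate $f_1,f_2$, and so they
are positive multiples of $dz$. It follows that $\varphi/|\varphi|$ is uniformly close to the third basis vector of
$\R^m$. Such a linear form attains its maximum over $U$ only on $U'$. So every nearby problem has the same minimizers as
its restriction to $U'$, and the case $m=2$ applies.
\end{proof}

\section{Examples}\label{sec:ex}

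In the following examples $0\in\inter U$ and $\wu=0$. The calibrations are global, so $V$ can be chosen large enough for
all the minimizers to be global.

\subsection*{A polynomial system in dimension three}
Consider
\[
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot z=1-\tfrac12|x|^2+\tfrac{\eps}{2}\,z\,(x_1u_2-x_2u_1),
\]
with endpoints near $(0,0,-1)$ and $(0,0,1)$. For $\eps=0$ the $z$-axis is a singular arc. It satisfies Assumptions
\ref{a:cal}--\ref{a:cor} with $S=z+1$, and it is stable. For $\eps>0$ a computation gives
\[
g_{12}=\eps z\,\partial_z,\qquad [g_u,g_{12}]=\eps\big(1-\tfrac12|x|^2\big)\partial_z .
\]
Fix a small $\eps>0$. Along the normal lifts of the minimizers, $G_{12}$ has a single zero $t_*$, which is close to $1$,
and $\eps/2\le\dot G_{12}\le2\eps$. This remains true for all problems sufficiently close in $C^2$. By Theorem
\ref{th:structure} the problem chatters robustly.

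If $U$ is a disk, $t_*$ is the only time in $(1/4,7/4)$ at which the control is not smooth. The variation of the control
on $[t_*+s,t_*+1/2]$ is then of the exact order $\eps^{-1}\log(1/s)$ as $s\to0$.

For the displayed system, $G_{12}(t_*)=0$ and $\eta(t_*)=0$ give $z=0$ and $x=0$. So, for an open set of endpoints, all the
minimizers pass through the origin. This point is what remains of the singular arc.

\subsection*{A unicycle}
Consider
\[
\dot\theta=u_1,\qquad \dot x=(1+u_2)\cos\theta-1,\qquad \dot y=(1+u_2)\sin\theta,\qquad
\dot z=1-\tfrac12(\theta^2+x^2+y^2).
\]
The first three equations describe a unicycle seen from a target in uniform motion, and $z$ is the elapsed time minus the
quadratic tracking error. Every segment of the $z$-axis satisfies Assumptions \ref{a:cal} and \ref{a:leg} with $S=z$, up
to a constant. It satisfies Assumption \ref{a:cor} because the linearization of the first three equations is controllable.
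On the axis $f_{12}=\partial_y\notin\cD$, and $D^2\chi$ is positive definite on $\cD^2$. By Theorem \ref{th:endpoints},
this fixed system has only chattering minimizers for an open set of endpoints, and the endpoints of the segment lie in the
closure of that set.

\subsection*{Dubins problem with prescribed frames}
The Euclidean example of \cite[Section 6]{CS} is the system
\[
\dot q=Re_1,\qquad \dot R=R\sum_{j=1}^{N-1}u_j\,(e_{j+1}e_1^{\mathsf T}-e_1e_{j+1}^{\mathsf T}),\qquad |u|\le1,
\]
on $\R^N\times\mathrm{SO}(N)$. A straight segment in the direction $e_1$ is calibrated by $S=\langle q,e_1\rangle$, and $B$
is the identity. For $N\ge3$ we have $\cD^2\ne\cD$. Assumption \ref{a:cor} fails, but Theorem \ref{th:stable}(b) does not
need it. Suppose that the whole frames, and not only the tangents, are prescribed at the ends. Then some perturbations of
size $O(\eps)$ of the boundary data force every shortest path to have curvature $1$ on an interval independent of $\eps$,
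with a control of variation at least $c/\eps$.

\appendix

\section{Goh condition at interior control values}\label{app:goh}

We need Goh condition \cite{Goh} for controls that are only measurable. The proof follows the usual scheme of the high
order maximum principle \cite{Kr}.

\begin{lemma}\label{l:goh}
Every minimizer contained in $\inter V$ has a Goh lift. The lift in Lemma \ref{l:bolza} is a Goh lift.
\end{lemma}

\begin{proof}
Let $t$ be a Lebesgue point of $u$ with $u(t)\in\inter U$, and fix $i\ne j$. Choose a smooth loop $y:[0,1]\to\R^m$ in the
$(i,j)$-plane, with $\|\dot y\|_\infty$ small and
\[
y(0)=y(1)=0,\qquad \int_0^1y=0,\qquad \varsigma:=\int_0^1y_i\dot y_j\neq0 .
\]
Both signs of $\varsigma$ are available. On $[t,t+\ell]$ replace $u$ by $\bar u+\dot y((\cdot-t)/\ell)$, where $\bar u$ is
the mean of $u$ over this interval. For small $\ell$ the new control takes values in $U$.

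Up to $O(\ell^3)$, the flow over $[t,t+\ell]$ is determined by the iterated integrals of $(1,u)$ of order at most two.
Those of order one are unchanged. For the old control, those of order two agree with the ones of the constant $\bar u$ up
to $o(\ell^2)$, because $t$ is a Lebesgue point. For the new control, they differ from the ones of $\bar u$ only in the
entries $(i,j)$ and $(j,i)$, by $\varsigma\ell^2$ and $-\varsigma\ell^2$. With $s=\ell^2$, the flow thus changes by
$\varsigma s\,g_{ij}+o(s)$, continuously in $s$ and uniformly in the initial point.

Finitely many such variations can be combined with needle variations. If they share a time, we put the needles to its
left and the loops one after another to its right. The final point depends continuously on the parameters, and the first
order terms add up. So the transports of $\pm g_{ij}(\xi(t))$ can be added to the cone of variations in the proof of the
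maximum principle (see \cite[Chapter 12]{AS}), and the separating covector annihilates them. For the cost $J$, the
variation changes $J$ by $-\varsigma s\,G_{ij}(t)+o(s)$, so that $G_{ij}(t)=0$.
\end{proof}

\section{From coercivity to a calibration}\label{app:cal}

Suppose that $\wxi$ is injective, that $\wu(t)\in\inter U$ for all $t$, and that a normal lift $\wla$ satisfies
Assumptions 1--6 of \cite{CS}. These are: constant dimension of $\mathrm{Lie}(f_1,\dots,f_m)$, normality, the high order
Goh condition, the strengthened generalized Legendre condition, regularity of the singular manifold, and coercivity of the
extended second variation. We check that our Assumptions \ref{a:cal} and \ref{a:leg} follow.

Let $\Sigma$ be the annihilator of $\mathrm{Lie}(f_1,\dots,f_m)$ near $\wla$. The following is established in
\cite[Theorem 4.1 and proof of Theorem 5.2]{CS}. There is a smooth Hamiltonian $H_t$ whose flow preserves $\Sigma$ and
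has $\wla$ as a trajectory. It satisfies $H_t\ge\langle\cdot,f_0\rangle$ on $\Sigma$, with equality along $\wla$. There is
also a Lagrangian graph $\Lambda\subset\Sigma$ through $\wla(0)$ whose images under this flow project diffeomorphically to
$M$ near $\wla(t)$, for all $t\in[0,\wT]$.

Extend $\wu$, and hence $H_t$, smoothly to a slightly larger interval. The method of characteristics gives a smooth
function $\mathfrak a(t,q)$ near the graph of $\wxi$ with
\[
\partial_t\mathfrak a+H_t(d_q\mathfrak a)=0,\qquad d_q\mathfrak a\in\Sigma,\qquad d_q\mathfrak a(t,\wxi(t))=\wla(t).
\]
On the graph $\partial_t\mathfrak a=-1$, and $\mathfrak a$ is constant there, say zero. Since $\wxi$ is injective, the
equation $\mathfrak a(S(q),q)=0$ defines a smooth function $S$ near the arc, with $S(\wxi(t))=t$ and
$dS=d_q\mathfrak a/H_t(d_q\mathfrak a)$. Hence $L_{f_i}S=0$ for $i\ge1$, and $L_{f_0}S\le1$ with equality on the arc.
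Finally $B_{ij}=-\langle\wla,[f_j,[f_i,f_0]]\rangle$ is the opposite of the Legendre matrix of \cite{CS}, so it is
positive definite.

\end{document}
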